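# Undecidability of Exchange Axioms for M♮-concave Functions and Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract** M♮-concave functions and matroids obey many exchange properties besides those that define them. We study *exchange axioms*, which assert for two sets the existence of elements satisfying an and/or combination of exchange inequalities and distinctness conditions. We prove that no algorithm decides whether such an axiom holds for all M♮-concave set functions, even if each inequality moves at most three elements. The problem is also undecidable for matroids, and for matroids representable over any fixed field. Two related problems are shown to be decidable: whether an axiom that seeks new elements in only one of the two bases holds for all matroids, and whether finitely many exchange axioms imply M♮-concavity.

**Keywords** discrete convex analysis · matroid · exchange property · undecidability

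**Mathematics Subject Classification** 90C27 · 05B35 · 03D35

## 1 Introduction and Results

Much of discrete convex analysis [15] rests on the exchange properties of M♮-concave functions. These functions include valuated matroids and the gross substitutes valuations of mathematical economics [4].

The list of exchange properties keeps growing. For matroids, symmetric exchange [1] was followed by multiple exchange [5, 23] and by serial exchanges [6, 11, 12]. Murota [16] extended multiple exchange to M♮-concave functions, and Murota–Shioura [19] found simpler axioms for this class; see [17] for a survey. Recently, Oki–Schwarcz [20] gave a general method for producing exchange properties of representable matroids, while Larson [14] refuted White's symmetric exchange conjecture. In this paper we ask whether the true exchange properties can be recognized, or at least listed, by any procedure.

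Let $N$ be a finite set and let $f:2^N\to\mathbb R\cup\{-\infty\}$ have a nonempty effective domain $\operatorname{dom}f=\{X\mid f(X)>-\infty\}$. Given $X,Y\in\operatorname{dom}f$, $I\subseteq X\setminus Y$ and $J\subseteq Y\setminus X$, we write $[I;J]$ for the *exchange inequality*
$$f(X)+f(Y)\le f(X-I+J)+f(Y+I-J).$$
Here $+$ and $-$ denote union and difference, and braces are omitted inside $[\,\cdot\,;\,\cdot\,]$. Variables $i$ range over $X\setminus Y$, and variables $j,z$ over $Y\setminus X$. The function $f$ is *M♮-concave* if it satisfies

**(M♮-EXC)** $\forall X,Y\in\operatorname{dom}f$, $\forall i$: $\ [i;\emptyset]$ or $\exists j\,[i;j]$.

Every M♮-concave function has the following four properties [18], [19, Th. 2.1], and the first two characterize M♮-concavity [19, Cor. 1.3].

**(P1)** $\forall X,Y\in\operatorname{dom}f$ with $|X|<|Y|$: $\ \exists j\,[\emptyset;j]$.

**(P2)** $\forall X,Y\in\operatorname{dom}f$ with $|X|=|Y|$, $\forall i$: $\ \exists j\,[i;j]$.

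**(P3)** $\forall X,Y\in\operatorname{dom}f$ with $|X|<|Y|$, $\forall i$: $\ \exists j\,[i;j]$.

**(P4)** $\forall X,Y\in\operatorname{dom}f$ with $|X|>|Y|$, $\forall i$: $\ [i;\emptyset]$ or $\exists j\,[i;j]$.

In general, an *exchange axiom* is a statement of the form
$$\begin{aligned}&\forall X,Y\in\operatorname{dom}f\text{ with }H(|X\setminus Y|,|Y\setminus X|),\\&\forall\text{ distinct }i_1,\dots,i_p\in X\setminus Y,\ \ \forall\text{ distinct }j_1,\dots,j_q\in Y\setminus X:\quad\Phi .\end{aligned}\tag{1.1}$$
The *size condition* $H$, which may be absent, is a Boolean combination of linear inequalities with integer coefficients. The *conclusion* $\Phi$ is a finite formula built from exchange inequalities and the relations $=$ and $\ne$ between elements, using "and", "or", $\exists i$ and $\exists j$. Everything before $\Phi$ is the *hypothesis*. A matroid satisfies an axiom if the function equal to $0$ on its bases and $-\infty$ elsewhere does. In that case $[I;J]$ says that both exchanged sets are bases.

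The five properties above and the local exchange properties of [19] are exchange axioms. So are multiple exchange and serial exchange of any fixed number of elements. Our main results are the following.

**Theorem 1.1** *No algorithm decides whether a given exchange axiom holds for all M♮-concave set functions. This remains true for axioms that have the hypothesis of* (P3) *and use only inequalities of the types $[\emptyset;j]$, $[i;j]$ and $[i;j,j']$. It also remains true if only monotone M♮-concave functions $f:2^N\to\mathbb Z$ are considered.*

**Theorem 1.2** *Let $\mathbb F$ be a field, and let $\mathcal M$ be a class of finite matroids containing all $\mathbb F$-representable ones. No algorithm decides whether a given exchange axiom holds for all matroids in $\mathcal M$. This remains true for axioms with $p=2$, $q=0$ and no size condition, in which $|I|=|J|\le2$ for every $[I;J]$.*

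**Corollary 1.3**

(i) *No algorithm decides whether a finite set of exchange axioms characterizes M♮-concavity.*

(ii) *The exchange axioms that hold for all M♮-concave functions are not recursively enumerable. Hence no sound, effectively given proof system derives all of them.*

(iii) *The size of the ground set of a smallest M♮-concave counterexample to an exchange axiom has no computable bound in terms of the length of the axiom.*

*Statements* (ii) *and* (iii) *also hold for matroids.*

Two positive results delimit these theorems. Call an axiom *one-sided* if all its existential quantifiers range over $Y\setminus X$. Multiple exchange and serial exchange of prescribed elements are one-sided. The exchange theorems of [11] and [20, Th. 1.6] seek elements in both bases.

**Theorem 1.4** *Consider a one-sided axiom* (1.1), *and let $c\ge q$ be an integer such that $H(d,d)$ has the same truth value for all $d\ge c$. If some matroid violates the axiom, then so does a matroid of rank $r\le c+4^p$ on $2r$ elements. In particular, it is decidable whether a one-sided axiom holds for all matroids.*

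For example, the serial exchange property for $p$ prescribed elements, proposed in [6, 12], holds for all matroids if and only if it holds up to rank $4^p$.

The second result concerns the direction studied in [19], from axioms to M♮-concavity. Let $\delta_{a,b}$ be the function on $a+b$ elements that equals $0$ on one set of size $a$ and on its complement, and $-\infty$ elsewhere.

**Theorem 1.5** *A finite set $\mathcal A$ of exchange axioms implies M♮-concavity if and only if*

(a) *it does so for functions with $|N|\le4$, and*

(b) *no $\delta_{a,b}$ with $a+b\ge5$ satisfies $\mathcal A$.*

*Both conditions are decidable.*

Word problems have been used before to prove undecidability in matroid theory, notably by Kühne–Yashfe [13] for representability by subspace arrangements. The difficulty here is that an exchange axiom can neither assume nor negate an exchange inequality. It cannot ask that a counterexample contain a given configuration, so the configuration has to be generated by M♮-concavity itself. We generate it by applying (P1) before and after a swap. The use of $\ne$ to enforce equations follows an idea from database theory (see, e.g., [22]).

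Theorem 1.5 is a short consequence of the local exchange theorem of [19] and a polyhedral argument of Calvert et al. [2].

## 2 Proof of Theorems 1.1 and 1.2

An *implication* $\Gamma$ consists of letters $g_1,\dots,g_m$ and nonempty words $u_0,v_0,\dots,u_h,v_h$ in these letters. It is *true in finite semigroups* if, whenever the letters are interpreted in a finite semigroup, the equations $u_\nu=v_\nu$ $(1\le\nu\le h)$ imply $u_0=v_0$. We reduce from the following problem.

**Theorem 2.1** (Gurevich [7]; see also [8]) *No algorithm decides whether a given implication is true in finite semigroups.*

We associate an exchange axiom with $\Gamma$. Let $X,Y\in\operatorname{dom}f$ and $i_*\in X\setminus Y$. Call $z$ *transferable* if $[\emptyset;z]$ holds, and call $i$ and $j$ *partners* if $[i;j]$ holds. Define two relations on $Y\setminus X$:
$$\begin{aligned}j\xrightarrow{S}j'&\iff\exists i\,\exists z:\ [i;j],\ \ [\emptyset;z],\ \ [i;z,j'],\ \ j'\ne z,\\ j\xrightarrow{T}j'&\iff\exists i:\ [i;j],\ \ [i;j,j'],\ \ j'\ne j.\end{aligned}$$
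For a word $w$ in $S$ and $T$, let $\xrightarrow{w}$ be the composite relation, read from left to right. The empty word gives equality. For a word $u$ in $g_1,\dots,g_m$, let $\bar u$ be obtained by replacing each $g_r$ with $S^rTT$.

An element $j$ is *initial* if $[i_*;j]$ holds. It is *marked* if it is initial, or if there exist $j'$ and a transferable $z$ with $j'\xrightarrow{T}j$ and $j\ne z$.

**(EXC[$\Gamma$])** $\forall X,Y\in\operatorname{dom}f$ with $|X|<|Y|$, $\forall i_*\in X\setminus Y$, at least one of the following holds:

- **(E1)** There are two distinct transferable elements, or some transferable element has a partner.
- **(E2)** $j\xrightarrow{w}z$ for some marked $j$, some transferable $z$, and some possibly empty word $w$ of length at most $m+2$.
- **(E3)** $j\xrightarrow{\bar u_\nu}j'$ and $j\xrightarrow{\bar v_\nu}j''$ for some marked $j$, some $j'\ne j''$, and some $\nu\in\{1,\dots,h\}$.
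- **(E4)** $j\xrightarrow{\bar u_0}j'$ and $j\xrightarrow{\bar v_0}j'$ for some initial $j$ and some $j'$.

Expanding the definitions gives an axiom of the form stated in Theorem 1.1.

Its version for bases, **(B-EXC[$\Gamma$])**, has no size condition and two distinct prescribed elements $e,i_*\in X\setminus Y$. Its conclusion is obtained from that of (EXC[$\Gamma$]) by replacing every $[\emptyset;j]$ with $[e;j]$, replacing every $[i;j,j']$ with $[e,i;j,j']$, and requiring $i\ne e$ for every quantified $i$. This axiom has the form stated in Theorem 1.2.

Both axioms are computable from $\Gamma$. Hence Theorems 1.1 and 1.2 follow from Theorem 2.1 and the next theorem.

**Theorem 2.2** *For an implication $\Gamma$ and a field $\mathbb F$, the following conditions are equivalent:*

(i) *$\Gamma$ is true in finite semigroups,*

(ii) *every M♮-concave function satisfies* (EXC[$\Gamma$]),

(iii) *every monotone M♮-concave function $f:2^N\to\mathbb Z$ satisfies* (EXC[$\Gamma$]),

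(iv) *every matroid satisfies* (B-EXC[$\Gamma$]),

(v) *every $\mathbb F$-representable matroid satisfies* (B-EXC[$\Gamma$]).

The implications "(ii) $\Rightarrow$ (iii)" and "(iv) $\Rightarrow$ (v)" are trivial. Sections 2.1–2.3 close the cycle.

### 2.1 Proof of "(i) ⟹ (ii)" in Theorem 2.2

Suppose that $f$ is M♮-concave, $|X|<|Y|$, and (E1)–(E4) all fail for $X,Y,i_*$. By (P1) and the failure of (E1), there is exactly one transferable element $z$, and it has no partner.

**Lemma 2.3** *For every $j\in(Y\setminus X)-z$ there exist elements $s(j)$ and $t(j)$ with $j\xrightarrow{S}s(j)$ and $j\xrightarrow{T}t(j)$.*

*Proof* Since $j$ is not transferable, (M♮-EXC) applied to $Y,X,j$ gives a partner $i$ of $j$.

The sets $X'=X-i+j$ and $Y'=Y+i-j$ belong to $\operatorname{dom}f$, and $|X'|<|Y'|$. By (P1), some $k\in Y'\setminus X'=(Y\setminus X)-j+i$ satisfies
$$f(X)+f(Y)\le f(X')+f(Y')\le f(X'+k)+f(Y'-k).$$
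If $k=i$, then $j$ would be transferable. Hence $k\in(Y\setminus X)-j$ and $[i;j,k]$ holds. We put $t(j)=k$.

Next apply (M♮-EXC) to $X+z$, $Y-z$ and $i$, and combine the result with $[\emptyset;z]$. We obtain either $[i;z]$, or $[i;z,j']$ for some $j'\in(Y\setminus X)-z$. The former is impossible because $z$ has no partner. We put $s(j)=j'$. □

Let $\Omega$ be the set of marked elements. It contains an initial element by (P3). Since (E2) fails, we can start at any $j\in\Omega$ and apply $s$ and $t$ up to $m+2$ times, in any order, without meeting $z$. Thus
$$\varphi_r(j)=t(t(s^r(j)))\qquad(r=1,\dots,m)$$
is defined and differs from $z$. It is the end of a $T$-step, so it is marked.

Interpret $g_r$ as $\varphi_r$ in the finite semigroup of maps $\Omega\to\Omega$, composed from left to right. The value $\varphi_u$ of a word $u$ satisfies $j\xrightarrow{\bar u}\varphi_u(j)$ for all $j\in\Omega$. The failure of (E3) gives $\varphi_{u_\nu}=\varphi_{v_\nu}$ for $1\le\nu\le h$. The failure of (E4) gives $\varphi_{u_0}(j)\ne\varphi_{v_0}(j)$ for an initial $j$. Hence (i) fails.

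### 2.2 Proof of "(iii) ⟹ (iv)" in Theorem 2.2

Let $\hat X,Y$ be bases of a matroid, and let $e,i_*\in\hat X\setminus Y$ be distinct. Put
$$X=\hat X-e,\qquad\mathcal F=\{Z-e\mid Z\text{ is a basis}\}.\tag{2.1}$$
Let $\delta_{\mathcal F}$ be the function equal to $0$ on $\mathcal F$ and $-\infty$ elsewhere, on the ground set with $e$ removed.

**Lemma 2.4** *The function $\delta_{\mathcal F}$ is M♮-concave. The conclusion of* (B-EXC[$\Gamma$]) *holds for $\hat X,Y,e,i_*$ if and only if that of* (EXC[$\Gamma$]) *holds for $\delta_{\mathcal F},X,Y,i_*$.*

*Proof* Symmetric basis exchange [1] gives (M♮-EXC), where an exchange with $e$ gives the alternative $[i;\emptyset]$.

A set of size $|Y|$ avoiding $e$ lies in $\mathcal F$ exactly when it is a basis. A set of size $|Y|-1$ avoiding $e$ lies in $\mathcal F$ exactly when adding $e$ makes it a basis. Hence the inequalities $[\emptyset;j]$, $[i;j]$ and $[i;j,j']$ with $j\ne j'$ for $\delta_{\mathcal F}$ are equivalent, respectively, to $[e;j]$, $[i;j]$ and $[e,i;j,j']$ for the matroid. □

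Now define
$$f(Z)=|Z|-\min_{W\in\mathcal F}|Z\triangle W|.$$
This function is integer-valued and monotone. Up to a linear term, it is the convolution of $\delta_{\mathcal F}$ with the separable concave function $-\|\cdot\|_1$, restricted to the unit cube. These operations preserve M♮-concavity [15, Th. 6.15].

Since $X,Y\in\mathcal F$, an inequality $[I;J]$ holds for $f$ exactly when both exchanged sets lie in $\mathcal F$, that is, when it holds for $\delta_{\mathcal F}$. Thus (iii) and Lemma 2.4 give (iv).

### 2.3 Proof of "(v) ⟹ (i)" in Theorem 2.2

We first construct a matroid in which $S$ and $T$ act as prescribed maps. Let $K$ be a finite set partitioned into $K_1$ and $K_2$. Let $\sigma$ be a permutation of $K$ that has no fixed point and preserves both parts. Let $\tau:K\to K$ be any map sending each part into the other.

Put $R=K\cup\{0\}$ with a new index $0$, and let $\chi_k$ $(k\in R)$ be the unit vectors of $\mathbb F^R$. Define
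$$\begin{array}{lll}a_0=\chi_0+\sum_{l\in K_1}\chi_l,&b_0=\chi_0+\sum_{l\in K_2}\chi_l,&\\[2pt] a_k=\chi_k+\chi_0-\chi_{\tau(k)},\quad&b_k=\chi_k-\chi_{\sigma(k)}&(k\in K_1),\\[2pt] a_k=\chi_k-\chi_{\sigma(k)},&b_k=\chi_k+\chi_0-\chi_{\tau(k)}\quad&(k\in K_2).\end{array}$$
Direct inspection gives
$$a_k(l)\,b_k(l)=\chi_k(l)\quad(k,l\in R),\qquad\langle b_0,a_k\rangle=\langle b_k,a_0\rangle=0\quad(k\in K).\tag{2.2}$$
Let $A$ be the matrix with columns $a_k$, and $B$ the matrix with rows $b_k$. Put $C=\mathrm{Id}-BA$ and $D=\mathrm{Id}-AB$. By (2.2),
$$C_{kk}=D_{kk}=C_{0k}=C_{k0}=0\qquad(k\in R).\tag{2.3}$$
Row $0$ of $AB$ is $b_0+\sum_{k\in K_1}b_k$, which equals $b_0$ because $\sigma$ permutes $K_1$. Therefore
$$D_{0l}=0\qquad(l\in K_1).\tag{2.4}$$

The matrices $A$ and $B$ need not be inverse to each other. We enlarge them by a classical block identity, analogous to the Halmos dilation [9]:
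$$\hat A=\begin{pmatrix}A&\mathrm{Id}\\C&-B\end{pmatrix},\qquad\hat B=\begin{pmatrix}B&\mathrm{Id}\\D&-A\end{pmatrix},\qquad\hat A\hat B=\mathrm{Id}.$$
Label the two column blocks of $\hat A$ by $x_k$ and $x'_k$, and its two row blocks by $y_k$ and $y'_k$ $(k\in R)$. Let $\hat X$ and $Y$ be the sets of column labels and row labels. They label the rows and the columns of $\hat B$, respectively.

Let $M$ be the matroid on $\hat X\cup Y$ represented by $(\hat A\ \ \mathrm{Id})$. Both $\hat X$ and $Y$ are bases. For $I\subseteq\hat X$ and $J\subseteq Y$ of equal size,
$$[I;J]\iff\hat A[J,I]\text{ and }\hat B[I,J]\text{ are nonsingular}.\tag{2.5}$$

**Lemma 2.5** *The bases $\hat X,Y$ of $M$ have the following properties.*

(a) *$[i;j]$ holds exactly for the pairs $(x_k,y_k)$ and $(x'_k,y'_k)$, $k\in R$.*

(b) *For $k\in K$, $[x_0,x_k;J]$ holds exactly when $J$ is $\{y_0,y_{\sigma(k)}\}$, $\{y_k,y_{\tau(k)}\}$ or $\{y_{\sigma(k)},y_{\tau(k)}\}$.*

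(c) *For $k\in R$ and $j\ne y'_k$, $[x_0,x'_k;y'_k,j]$ implies $j=y_0$.*

*Proof* (a) Consider the product $\hat A[j,i]\,\hat B[i,j]$. For $(i,j)=(x_k,y_l)$ and for $(i,j)=(x'_l,y'_k)$, it equals $a_k(l)b_k(l)=\chi_k(l)$. For $(x_k,y'_l)$ it equals $C_{lk}\chi_k(l)$, and for $(x'_l,y_k)$ it equals $\chi_k(l)D_{lk}$. The last two products vanish by (2.3).

(b) Suppose that $y'_l\in J$. If $l\notin\{0,k\}$, then column $y'_l$ of $\hat B$ vanishes in rows $x_0,x_k$. If $l\in\{0,k\}$, then row $y'_l$ of $\hat A$ vanishes in columns $x_0,x_k$ by (2.3). In both cases (2.5) fails. So we need only consider sets $J$ of unprimed elements.

For $k\in K_1$, the relevant entries are as follows.

| $l$ | $0$ | $k$ | $\sigma(k)$ | $\tau(k)$ | rest of $K_1$ | rest of $K_2$ |
|---|---|---|---|---|---|---|
| $(a_0(l),a_k(l))$ | $(1,1)$ | $(1,1)$ | $(1,0)$ | $(0,-1)$ | $(1,0)$ | $(0,0)$ |
| $(b_0(l),b_k(l))$ | $(1,0)$ | $(0,1)$ | $(0,-1)$ | $(1,0)$ | $(0,0)$ | $(1,0)$ |

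Over any field, the pairs of indices giving independent vectors in both rows are $\{0,\sigma(k)\}$, $\{k,\tau(k)\}$ and $\{\sigma(k),\tau(k)\}$. For $k\in K_2$, interchange $a$ with $b$ and $K_1$ with $K_2$.

(c) By (2.3), column $x_0$ of $\hat A$ vanishes in all primed rows. So (2.5) forces $j=y_l$ with $a_0(l)\ne0$, that is, $l\in K_1\cup\{0\}$.

Suppose that $l\in K_1$, and consider the submatrix of $\hat B$ with rows $x_0,x'_k$ and columns $y'_k,y_l$. Its $(x_0,y_l)$ entry is $b_0(l)=0$. If $k\ne0$, its row $x_0$ is zero. If $k=0$, its column $y_l$ is zero by (2.4). Both cases contradict (2.5), so $l=0$. □

Now suppose that (i) fails. After adjoining an identity, we have a finite monoid $G$ with elements $g_1,\dots,g_m$ for which $u_\nu=v_\nu$ $(1\le\nu\le h)$ and $u_0\ne v_0$. Put $g_0=1$, and apply the construction to
$$K_\varepsilon=G\times\mathbb Z_{m+1}\times\{\varepsilon\}\qquad(\varepsilon=1,2),$$
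$$\sigma(g,r,\varepsilon)=(g,r+1,\varepsilon),\qquad\tau(g,r,\varepsilon)=(gg_r,0,3-\varepsilon).$$
Take $e=x_0$ and $i_*=x_{(1,0,1)}$, and define $X$ and $\mathcal F$ by (2.1). By Lemma 2.4, it suffices to show that (E1)–(E4) fail for $\delta_{\mathcal F},X,Y,i_*$.

By Lemma 2.5(a), the only transferable element is $y_0$, and it has no partner in $X$. Hence (E1) fails. For $k\in K$, parts (a) and (b) give
$$y_k\xrightarrow{S}j\iff j=y_{\sigma(k)},\qquad y_k\xrightarrow{T}j\iff j=y_{\tau(k)}.\tag{2.6}$$
No $T$-step starts at $y_0$, and by (a) and (c) a $T$-step from any $y'_k$ can only end at $y_0$. The only initial element is $y_{(1,0,1)}$. Consequently every marked element has the form $y_{(g,0,\varepsilon)}$.

By (2.6), no word leads from a marked element to $y_0$, so (E2) fails. The word $S^rTT$ acts on indices by
$$(g,0,\varepsilon)\mapsto(g,r,\varepsilon)\mapsto(gg_r,0,3-\varepsilon)\mapsto(gg_r,0,\varepsilon).$$
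Thus $\bar u$ leads from $y_{(g,0,\varepsilon)}$ to $y_{(gu,0,\varepsilon)}$ and to no other element. The equations $u_\nu=v_\nu$ exclude (E3), and $u_0\ne v_0$ excludes (E4).

Therefore the $\mathbb F$-representable matroid $M$ violates (B-EXC[$\Gamma$]). This completes the proof of Theorem 2.2.

### 2.4 Proof of Corollary 1.3

The three axioms (P1), (P2) and (EXC[$\Gamma$]) characterize M♮-concavity exactly when Theorem 2.2(ii) holds. This proves (i).

Once $N$ and $\operatorname{dom}f$ are fixed, any exchange axiom is a Boolean combination of linear inequalities in the values of $f$. So for each $n$ we can decide whether an axiom has an M♮-concave counterexample on $n$ elements. In particular, the false axioms are recursively enumerable. An enumeration of the true axioms, or a computable bound on counterexamples, would then contradict Theorem 1.1. This proves (ii) and (iii).

For matroids we argue in the same way, using exhaustive search and Theorem 1.2.

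## 3 Proof of Theorem 1.4

A matroid $Q$ is a *quotient* of a matroid $L$ on the same ground set if every flat of $Q$ is a flat of $L$. For any matroid $M$ and set $W$, the contraction $M/W$ is a quotient of the deletion $M\backslash W$. We use the following converse.

**Proposition 3.1** (Higgs [10]; see [21, Sec. 7.3]) *If $Q$ has rank $p$ and is a quotient of a matroid $L$ of rank $r$, then there exist a matroid $M'$ of rank $r$ and a set $W'$ of $r-p$ elements with $M'\backslash W'=L$ and $M'/W'=Q$.*

Call a pair $(M_1,M_2)$ of matroids on a set $E$ *orthogonal* if there is no flat $F_1$ of $M_1$ and hyperplane $F_2$ of $M_2$ with $|E\setminus(F_1\cup F_2)|=1$. A set is a flat exactly when no circuit has just one element outside it, and the circuits of the dual $M_2^*$ are the complements of the hyperplanes of $M_2$. Hence orthogonality means that $M_1$ is a quotient of $M_2^*$.

**Lemma 3.2** *Let $(M_1,M_2)$ be an orthogonal pair of matroids of rank $p$ on $E$, and let $E_0\subseteq E$ span both. There is a set $E'\supseteq E_0$ with $|E'\setminus E_0|\le4^p$ such that $(M_1|E',M_2|E')$ is orthogonal.*

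*Proof* We may assume $p\ge1$. Suppose that the restrictions to $E_{t-1}$ are not orthogonal. Taking closures, we find a flat $F_1^t$ of $M_1$ and a hyperplane $F_2^t$ of $M_2$ whose union misses exactly one element of $E_{t-1}$. By orthogonality on $E$, the union also misses some $e_t\in E\setminus E_{t-1}$. Put $E_t=E_{t-1}+e_t$.

Suppose that the process runs for $n$ steps. Join indices $s<t$ by an edge if $e_s\notin F_1^t\cup F_2^t$. Each index has at most one smaller neighbor, so this graph is a forest. It therefore has a stable set $U$ with $|U|\ge n/2$.

Give each pair $s<t$ in $U$ a color $\alpha\in\{1,2\}$ such that $e_s\in F_\alpha^t$. In a subset whose pairs all have color $\alpha$, each $e_t$ lies outside a flat of $M_\alpha$ containing its predecessors. These elements are independent in $M_\alpha$, so there are at most $p$ of them. The Erdős–Szekeres bound on Ramsey numbers gives $|U|<\binom{2p}{p}$. Hence $n<2\binom{2p}{p}\le4^p$. □

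Suppose that a matroid $M$ violates the axiom at bases $X,Y$, with prescribed sets $I_0=\{i_1,\dots,i_p\}$ and $J_0=\{j_1,\dots,j_q\}$. By contracting $X\cap Y$ and deleting the elements outside $X\cup Y$, we may assume that $X$ and $Y$ partition the ground set. We are done if $|Y|\le c$, so assume $|Y|>c$. Put
$$W=X-I_0,\qquad E=I_0\cup Y,\qquad M_1=M/W,\qquad M_2=(M\backslash W)^*.$$
The pair $(M_1,M_2)$ is orthogonal and has $I_0$ as a common basis. For $I\subseteq I_0$ and $J\subseteq Y$,
$$[I;J]\iff I_0-I+J\text{ is a common basis of }M_1\text{ and }M_2.\tag{3.1}$$

Let $E_0$ consist of $I_0$ and $c$ elements of $Y$ that include $J_0$. Take $E'=I_0\cup Y'$ from Lemma 3.2, where $Y'\subseteq Y$. Then $r=|Y'|$ satisfies $c\le r\le c+4^p$. Proposition 3.1 gives a matroid $M'$ of rank $r$ and a set $W'$ of size $r-p$ with
$$M'/W'=M_1|E',\qquad(M'\backslash W')^*=M_2|E'.$$
The sets $X'=I_0\cup W'$ and $Y'$ are complementary bases of $M'$. They satisfy the size condition because $r\ge c$.

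By (3.1), applied to both $M$ and $M'$, the same inequalities $[I;J]$ with $I\subseteq I_0$ and $J\subseteq Y'$ hold in the two matroids. Since the axiom is one-sided, witnesses for its conclusion in $M'$ would also be witnesses in $M$. Hence $M'$ violates the axiom.

A suitable $c$ is computable from $H$ and $q$, so decidability follows by exhaustive search.

## 4 Proof of Theorem 1.5

A family of sets is *M♮-convex* if the function equal to $0$ on it and $-\infty$ elsewhere is M♮-concave. For $X,Y\in\operatorname{dom}f$, let $f_{X,Y}$ be the function $Z\mapsto f((X\cap Y)\cup Z)$ on subsets of $X\triangle Y$. If $f$ satisfies an exchange axiom, so does $f_{X,Y}$. We use two known facts.

- If $\operatorname{dom}f$ is M♮-convex and $f_{X,Y}$ is M♮-concave whenever $|X\triangle Y|\le4$, then $f$ is M♮-concave ([19, Th. 4.2], [17, Th. 2.4]).
- A nonempty family is M♮-convex if and only if every edge of the convex hull of its characteristic vectors is parallel to a unit vector or to a difference of two unit vectors (see [3, Sec. 17]).

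Conditions (a) and (b) are necessary, since the functions in (b) are not M♮-concave.

Conversely, assume (a) and (b). Suppose that $f$ satisfies $\mathcal A$ but is not M♮-concave, with $n=|N|$ as small as possible. Then $n\ge5$, and $f_{X,Y}$ is M♮-concave unless $X$ and $Y$ are complementary. By the first fact, $\operatorname{dom}f$ is not M♮-convex.

Let $P$ be the convex hull of $\operatorname{dom}f$. If an edge of $P$ has non-complementary ends $X,Y$, then it is an edge of the face corresponding to $f_{X,Y}$. Such an edge has one of the permitted directions, and so $|X\triangle Y|\le2$. By the second fact, $P$ must also have an edge with complementary ends. It has only one, since every such segment passes through the center of the cube.

We now argue as in [2, Prop. 3.6]. If $P$ had a third vertex, this edge would lie in a two-dimensional face. A two-dimensional $0/1$-polytope is a triangle or a parallelogram. A triangle gives $n\le4$, and a parallelogram has a second edge with complementary ends. Both are impossible.

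Hence $\operatorname{dom}f$ consists of two complementary sets. Then $f$ satisfies the same exchange inequalities as some $\delta_{a,b}$ with $a+b=n$, which contradicts (b).

It remains to decide the two conditions. Condition (a) reduces to finitely many systems of linear inequalities, as in Section 2.4. For (b), let $\ell$ be the total number of quantified element variables in $\mathcal A$. For $\delta_{a,b}$, an inequality $[I;J]$ holds exactly when it exchanges nothing or all of $X\triangle Y$. So the truth of each conclusion depends only on $\min(a,\ell+1)$ and $\min(b,\ell+1)$. Together with the size conditions, this expresses (b) as a computable sentence of Presburger arithmetic, which is decidable.

## 5 Concluding Remarks

### 5.1 Role of the Hypothesis

The five hypotheses displayed in Section 1 can be classified completely.

**Proposition 5.1** *Whether an exchange axiom holds for all M♮-concave functions is undecidable for axioms with the hypothesis of* (P3), *and also for those with the hypothesis of* (P4). *It is decidable for axioms with the hypothesis of* (M♮-EXC), (P1) *or* (P2).

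*Proof* The case of (P3) is Theorem 1.1. After $X$ and $Y$ are interchanged, the hypothesis of (P4) prescribes $j_*\in Y\setminus X$ with $|X|<|Y|$. Redefine "initial" to mean $j=j_*$. Sections 2.1 and 2.3 then apply, with $j_*=y_{(1,0,1)}$.

In the other three cases, the property itself supplies one of the inequalities $[i;\emptyset]$, $[\emptyset;j]$, $[i;j]$ in every instance of its hypothesis. The elements involved form a copy of an instance of the same hypothesis for $\delta_{1,0}$, $\delta_{0,1}$ or $\delta_{1,1}$. Every exchange inequality true in that small instance is true in the given one, so witnesses for the conclusion carry over. It therefore suffices to test the axiom on these three M♮-concave functions. □

### 5.2 Strongest One-Sided Axioms

Fix $p$, and consider one-sided axioms with $q=0$ and no size condition. Section 3 shows that every instance $(M,X,Y,i_1,\dots,i_p)$ contains the exchanges of $i_1,\dots,i_p$ that occur in some instance with complementary bases and rank at most $4^p$. There are finitely many such small instances up to isomorphism.

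The assertion that one of these finitely many patterns occurs is itself a one-sided axiom true for all matroids. It implies every other true one-sided axiom with the same hypothesis. Thus for each $p$ there is a computable strongest exchange theorem of this kind. By Theorem 1.2, no such finite list of test instances exists for $p=2$ once elements may be sought in both bases.

### 5.3 Remaining Cases

The proof of Theorem 1.4 relies on Proposition 3.1 and covers matroids only. We do not know whether one-sided axioms are decidable for M♮-concave functions.

Our undecidability proof uses both conjunctions and the relation $\ne$. It leaves open the class of axioms whose conclusion asks for a single exchange.
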